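\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, enumitem, titlesec}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\titlelabel{\thetitle.\quad}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[1]{\langle#1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof that Hafnian Estimates Can Be Approximately Merged}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{chlnx} give a sampling algorithm that merges partial sums of a hafnian into one estimate, whose error is nearly uncorrelated with each partial sum and with the estimate itself. In this work, we give a short proof of their theorem, for the same algorithm and with the same bound on the number of samples. A single identity yields all of the accuracy conditions, and a single Gaussian integral handles the algorithm's adaptive stopping rule. We then use the same identity to answer a question that they leave open: a modified algorithm runs in polynomial time no matter how strongly the partial sums overlap.
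\end{abstract}

\section{Introduction}
Suppose that a sum has too many terms to evaluate, and that several people have each evaluated part of it. Adding their answers counts some terms more than once. Linear regression corrects for this, provided that we know how much the parts overlap. If we can only estimate the overlaps by sampling, how good is the merged answer?

\citet{chlnx} meet this question in their study of heuristic estimators, with the hafnian of a random matrix as the sum. They show that computing the overlaps exactly is $\mathsf{\#P}$-hard. Their main algorithmic result (their Theorem~4.15) says that sampled overlaps suffice for an \emph{approximately multiaccurate} merge. The proof occupies most of their appendix, and our goal is to simplify it.

\subsection{A running example} \label{sec:example}
Let $x, y, z$ be uncorrelated random variables with mean $0$ and variance $1$. We wish to estimate $Y = x + y + z$ from $X_1 = x + y$ and $X_2 = y + z$, whose correlation is $1/2$. If we believe the correlation to be $\hat{c}$, then regression gives $f = \beta (X_1 + X_2)$ with $\beta = 1/(1 + \hat{c})$, and
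\[\EE[(Y - f)X_1] = 2 - 3\beta = 2 (\hat{c} - 1/2)\, \beta.\]
In other words, the inaccuracy is proportional to the sampling error times the coefficient \emph{that we actually used}. We did not need to compare $\beta$ with its ideal value $2/3$. The same will be true in general.

\subsection{Outline of this work}
In Section~\ref{sec:setup}, we describe the problem and the algorithm. In Section~\ref{sec:main}, we state and prove the theorem. In Section~\ref{sec:free}, we go beyond it by removing the dependence of the runtime on conditioning. Finally, in Section~\ref{sec:future}, we mention remaining questions. The proof in Section~\ref{sec:main} does not rely on the appendix.

\subsection{Related work}
The only earlier proof that we know of is that of \citet{chlnx}. Like them, we split the work into a deterministic step, a concentration step, and a runtime bound. Their deterministic step compares two matrix inverses, bounds the second moment of the output from below, and treats self-accuracy separately. Their concentration step approximates binomials by Gaussians and applies a $\chi^2$ tail bound. It then treats early stopping with a union bound, and late stopping with a coupling and a symmetry argument. By contrast, our proof needs none of these ingredients.

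Our concentration step uses the \emph{method of mixtures} of \citet{rs70}, developed further by \citet{dkl04}. We follow the calculation of \citet[Theorem~3]{aps11}, which we carry out in full in the case that we need.

Our deterministic step follows the familiar practice in numerical linear algebra of judging an approximate solution by its residual \citep{gvl}. \citet{cdl13} likewise analyze least squares through the spectral error of a sampled Gram matrix. The modification in Section~\ref{sec:free} is the classical truncated eigendecomposition. The closest analysis that we know of is by \citet{ah19}, who bound approximation error rather than multiaccuracy.

Finally, multiaccuracy is due to \citet{hkrr18} and \citet{kgz19}. All definitions below, as well as the algorithm in Section~\ref{sec:alg}, are those of \citet{chlnx}.

\section{Merging partial sums of the hafnian} \label{sec:setup}
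\subsection{Motivation and definitions}
Fix an even $n > 0$, and let $\Sigma$ be a symmetric $n \times n$ matrix with independent standard Gaussians above the diagonal. A \emph{pairing} of a set is a partition of it into pairs. For a pairing $p$ of $[n]$ and a set $S$ of such pairings, put
\[X_p := \prod_{\{i, j\} \in p} \Sigma_{ij}, \qquad X_S := \sum_{p \in S} X_p.\]
We wish to estimate the hafnian $Y := \sum_p X_p$, where $p$ ranges over all pairings. (Our running example is the case $n = 4$.)

For functions of $\Sigma$, write $\ip{f, g} := \EE_\Sigma[fg]$ and $\norm{f}^2 := \ip{f, f}$. We use $\abs{v}$ for the Euclidean norm of a vector and $\norm{A}$ for the spectral norm of a matrix. Each $X_p$ has mean $0$ and norm $1$. If $p \neq q$, then some entry of $\Sigma$ occurs exactly once in $X_p X_q$, so $\ip{X_p, X_q} = 0$. Hence
\begin{equation} \label{eq:overlap}
\ip{X_S, X_{S'}} = \abs{S \cap S'} \qquad \text{and} \qquad \ip{Y, X_S} = \abs{S}.
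\end{equation}

\begin{defin}
An estimator $f$ of $Y$ is \emph{$(\varepsilon, X)$-accurate} if $\abs{\ip{Y - f, X}} \le \varepsilon \norm{f} \norm{X}$. A randomized algorithm is \emph{$(\delta, \varepsilon, \mathcal{X})$-multiaccurate} if, with probability at least $1 - \delta$, it outputs an $f$ that is $(\varepsilon, X)$-accurate for every $X \in \mathcal{X}$. The set $\mathcal{X}$ may contain $f$ itself, and this condition is called \emph{self-accuracy}.
\end{defin}

\begin{defin}
A \emph{pairing structure} $\TT$ is a formula describing a nonempty set $S(\TT)$ of pairings of an index set. It takes one of three forms:
\begin{itemize}[noitemsep]
\item A single pair, describing the only pairing of two indices.
\item A union $\TT' \cup \TT''$ of structures that describe disjoint sets of pairings of the same indices.
\item A product $\TT' \otimes \TT''$ of structures on disjoint index sets, describing all $p' \cup p''$ with $p' \in S(\TT')$ and $p'' \in S(\TT'')$.
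\end{itemize}
The \emph{size} of $\TT$ is the number of nodes in the formula.
\end{defin}

Recursion on the formula lets us count, sample, and test membership in $S(\TT)$ in polynomial time. Counts add at unions and multiply at products. To sample uniformly, choose a side of a union in proportion to its count, and sample both sides of a product independently. A pairing belongs to a union if it belongs to either side. It belongs to a product if no pair crosses between the sides and each side contains the corresponding restriction.

\subsection{The algorithm} \label{sec:alg}
The input consists of pairing structures $\TT_1, \dots, \TT_m$ on $[n]$ and tolerances $\delta, \varepsilon \in (0, 1]$.\footnote{A larger tolerance is replaced by $1$, which only strengthens the guarantee. The original proof assumes $\varepsilon \le 2/5$, and some cap on $\varepsilon$ is necessary (Example~\ref{ex:cap}).} Write $S_i := S(\TT_i)$, $X_i := X_{S_i}$, and $d_i := \sqrt{\abs{S_i}}$, and order the structures so that $d_1 \ge \dots \ge d_m$. By equation~\ref{eq:overlap}, the correlation matrix $C$ of $X_1, \dots, X_m$ has entries
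\[C_{ij} = \frac{d_j}{d_i}\, q_{ij}, \qquad \text{where } q_{ij} := \frac{\abs{S_i \cap S_j}}{\abs{S_j}}.\]
Let $\sigma$ be its least singular value. Since $C$ is positive semidefinite with unit diagonal, $\sigma$ is also its least eigenvalue, and $\sigma \le 1$. For $v \in \RR^m$, let $g_v := \sum_i v_i X_i / d_i$. Then
\begin{equation} \label{eq:gram}
\ip{g_u, g_v} = v^\top C u \qquad \text{and} \qquad \ip{Y, g_v} = v^\top d.
\end{equation}

Set $L := m^2 + 3 \ln(2/\delta)$ and $a := 80 L/\varepsilon^2$. In round $s = 1, 2, \dots$, the algorithm \textsc{Estimator} does the following.
\begin{enumerate}[label=(\arabic*)]
\item For each $i < j$, it draws a fresh uniform element of $S_j$ and tests whether it lies in $S_i$. Let $M_{ij}(s)$ be the number of successes so far.
\item It forms the symmetric matrix $\hat{C}_s$ with unit diagonal whose $(i, j)$ entry, for $i < j$, is $(d_j/d_i) M_{ij}(s)/s$.\footnote{The original pseudocode applies this formula below the diagonal too. We use the symmetric matrix, as the original analysis does.} Let $\hat{\sigma}_s$ be the least singular value of $\hat{C}_s$.
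\item If $s \hat{\sigma}_s^4 \ge m^2 a$, it stops and outputs $f := g_b$, where $b$ solves $\hat{C}_s b = d$.
\end{enumerate}
As in the original pseudocode, we allow real arithmetic, square roots, and uniform random reals. Each round takes polynomial time. In particular, the test in step~(3) asks whether $s \hat{C}_s^4 - m^2 a I$ is positive semidefinite, which Gaussian elimination decides.

\section{The sampled merge is approximately accurate} \label{sec:main}
\begin{theorem}[{\citealp[Theorem~4.15]{chlnx}}] \label{thm:main}
Suppose that $\sigma > 0$. Then \textsc{Estimator}, with output $f$, is $(\delta, \varepsilon, \{1, X_1, \dots, X_m, f\})$-multiaccurate. Its expected number of rounds is
\[O\left(\frac{m^2 (m^2 + \ln(1/\delta))}{\varepsilon^2 \sigma^4}\right),\]
so its expected runtime is polynomial in $\ln(1/\delta)$, $1/\varepsilon$, $1/\sigma$, and the total size of $\TT_1, \dots, \TT_m$.
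\end{theorem}

Let $N$ be the round in which the algorithm stops. For the analysis, let the sampling continue forever, and put $\Delta_s := \hat{C}_s - C$. There are three things to show:
\begin{enumerate}[label=(\arabic*), noitemsep]
\item The output is accurate whenever $\norm{\Delta_N} \le \varepsilon \sigma$ (Lemma~\ref{lem:accurate}).
\item The expectation of $N$ is small (Lemma~\ref{lem:time}).
\item With probability at least $1 - \delta$, we have $\norm{\Delta_N} \le \varepsilon \sigma$ (Lemma~\ref{lem:stop}).
\end{enumerate}

\begin{lemma} \label{lem:accurate}
If $\norm{\Delta_N} \le \varepsilon \sigma$, then $f$ is $(\varepsilon, g_v)$-accurate for every $v \in \RR^m$.
\end{lemma}

\begin{proof}
We have $d - Cb = \Delta_N b$, and $\norm{g_u} \ge \sqrt{\sigma} \abs{u}$ for every $u$. By equation~\ref{eq:gram},
\[\abs{\ip{Y - f, g_v}} = \abs{v^\top \Delta_N b} \le \varepsilon \sigma \abs{b} \abs{v} \le \varepsilon \norm{f} \norm{g_v}. \qedhere\]
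\end{proof}

For the other two steps, we use two textbook facts.
\begin{itemize}
\item \textbf{Hoeffding's bounds} \citep{hoeffding}: A Bernoulli variable $\xi$ satisfies $\EE[e^{t(\xi - \EE \xi)}] \le e^{t^2/8}$ for all real $t$. A sum of $s$ independent copies differs from its mean by more than $x > 0$ with probability at most $2e^{-2x^2/s}$.
\item \textbf{Optional stopping:} A nonnegative supermartingale that starts at $1$ has expectation at most $1$ at any almost surely finite stopping time.
\end{itemize}
Let $k := \binom{m}{2}$, and let $Z_s \in \RR^k$ have coordinates $M_{ij}(s) - s q_{ij}$ for $i < j$. These coordinates are independent random walks with centered Bernoulli steps. We have
\begin{equation} \label{eq:basic}
\abs{\hat{\sigma}_s - \sigma} \le \norm{\Delta_s} \le \sqrt{2}\, \abs{Z_s}/s.
\end{equation}
The first inequality holds because the least singular value of $A$ is $\min_{\abs{v} = 1} \abs{Av}$. The second bounds the spectral norm by the Frobenius norm and uses $d_j \le d_i$. In particular, if $\norm{\Delta_s} > t > 0$, then some coordinate of $Z_s$ exceeds $st/m$ in absolute value, so
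\begin{equation} \label{eq:tail}
\Pr[\norm{\Delta_s} > t] \le m^2 e^{-2st^2/m^2}.
\end{equation}

\begin{lemma} \label{lem:time}
$\EE[N] \le 17 m^2 a/\sigma^4$. In particular, $N$ is almost surely finite.
\end{lemma}

\begin{proof}
If the stopping test fails in a round $s \ge 16 m^2 a/\sigma^4$, then $\hat{\sigma}_s < \sigma/2$, so $\norm{\Delta_s} > \sigma/2$. By equation~\ref{eq:tail},
\[\EE[N] = \sum_{s \ge 0} \Pr[N > s] \le \frac{16 m^2 a}{\sigma^4} + 1 + \sum_{s \ge 1} m^2 e^{-s\sigma^2/(2m^2)}.\]
The last sum is at most $2m^4/\sigma^2$. The bound follows because $a \ge 80m^2$ and $\sigma \le 1$.
\end{proof}

\begin{lemma} \label{lem:stop}
$\Pr[\norm{\Delta_N} \le \varepsilon \sigma] \ge 1 - \delta$.
\end{lemma}

\begin{proof}
For each $\theta \in \RR^k$, Hoeffding's first bound makes $\exp(\theta^\top Z_s - s \abs{\theta}^2/8)$ a supermartingale, so its expectation at $s = N$ is at most $1$. Average over $\theta$ with the Gaussian density $(a/8\pi)^{k/2} e^{-a \abs{\theta}^2/8}$. Completing the square gives
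\[\EE\left[\left(1 + \frac{N}{a}\right)^{-k/2} \exp\left(\frac{2 \abs{Z_N}^2}{N + a}\right)\right] \le 1.\]
The entries of $\hat{C}_N$ lie in $[0, 1]$, so $\hat{\sigma}_N \le \abs{\hat{C}_N e_1} \le \sqrt{m}$, and the stopping test forces $N \ge a$. By Markov's inequality and $\ln(1 + u) \le \sqrt{u}$, with probability at least $1 - \delta$ we have
\[\frac{2 \abs{Z_N}^2}{N + a} \le \frac{k}{2} \ln\left(1 + \frac{N}{a}\right) + \ln \frac{1}{\delta} \le L \sqrt{\frac{N}{a}}.\]
On this event, equation~\ref{eq:basic}, the bound $N + a \le 2N$, and the stopping test give
\[\norm{\Delta_N}^2 \le \frac{2L}{N} \sqrt{\frac{N}{a}} = \frac{\varepsilon^2}{40} \sqrt{\frac{a}{N}} \le \frac{\varepsilon^2 \hat{\sigma}_N^2}{40}.\]
Hence $2 \norm{\Delta_N} \le \varepsilon \hat{\sigma}_N \le \varepsilon \sigma + \norm{\Delta_N}$, as desired.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both $Y$ and $f$ have mean zero, so $\ip{Y - f, 1} = 0$. Each of $X_1, \dots, X_m, f$ has the form $g_v$, so Lemmas~\ref{lem:accurate} and~\ref{lem:stop} give multiaccuracy. Lemma~\ref{lem:time} gives the runtime.
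\end{proof}

\section{Merging estimates that overlap strongly} \label{sec:free}
The quantity $\sigma$ can be exponentially small, or zero. \citet[Section~4.2.1]{chlnx} ask whether the runtime can be made independent of $\sigma$. They suggest ridge regression, but expect that it may lose self-accuracy. We instead discard the directions with small eigenvalues. This adds a term to the identity $d - Cb = \Delta b$ behind Lemma~\ref{lem:accurate}. The new term is orthogonal to $b$, so it has no effect on self-accuracy.

Concretely, set $\lambda := \varepsilon^2/(18m)$ and $\eta := \varepsilon \lambda/2$. The algorithm \textsc{Truncated} does the following.
\begin{enumerate}[label=(\arabic*)]
\item It samples for exactly $s := \lceil 2 m^2 \eta^{-2} \ln(2m^2/\delta) \rceil$ rounds.
\item It finds a symmetric matrix $B$ with $\norm{B - \hat{C}_s} \le \eta/2$, together with an orthonormal eigenbasis of $B$.\footnote{With exact diagonalization, take $B = \hat{C}_s$. Otherwise use the classical Jacobi method, in which each rotation multiplies the sum of squared off-diagonal entries by at most $1 - 1/\binom{m}{2}$ \citep[Chapter~8]{gvl}. After $O(m^2 \log(m/\eta))$ rotations, drop the off-diagonal entries and rotate back.}
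\item It writes $d = Bb + w$, where $b$ is in the span of the eigenvectors with eigenvalue greater than $\lambda$, and $w$ is in the span of the others. It outputs $f := g_b$.
\end{enumerate}

\begin{theorem} \label{thm:free}
For arbitrary pairing structures on $[n]$, \textsc{Truncated} is $(\delta, \varepsilon, \{1, X_1, \dots, X_m, f\})$-multiaccurate. It uses $O(m^4 \varepsilon^{-6} \ln(2m/\delta))$ rounds, and its runtime is polynomial in $\ln(1/\delta)$, $1/\varepsilon$, and the total size of $\TT_1, \dots, \TT_m$.
\end{theorem}

The proof is in Appendix~\ref{appx:free}. Its one new step is to show that $w$ is small.

\section{Future directions} \label{sec:future}
We have not tried to optimize the number of rounds in Theorem~\ref{thm:free}. Can its dependence on $\varepsilon$ be reduced to $\varepsilon^{-2}$, as in Theorem~\ref{thm:main}? Exact accuracy appears to be a different matter, since exact overlaps are $\mathsf{\#P}$-hard to compute (see Remark~\ref{rem:hard}). \citet{chlnx} conjecture that even nonlinear merges cannot achieve it efficiently, and our arguments do not address that conjecture.

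\appendix
\section{Details omitted from Section~\ref{sec:free}} \label{appx:free}
\begin{proof}[Proof of Theorem~\ref{thm:free}]
The runtime bound follows from the choice of $s$, and $\ip{Y - f, 1} = 0$ as before. Let $\Delta := B - C$. By equation~\ref{eq:tail} with $t = \eta/2$, we have $\norm{\Delta} \le \eta \le \lambda/2$ with probability at least $1 - \delta$. Assume this event. The choice of $b$ and $w$ gives
\begin{equation} \label{eq:split}
\norm{f}^2 = b^\top C b \ge \frac{\lambda}{2} \abs{b}^2 \qquad \text{and} \qquad \norm{g_w}^2 = w^\top C w \le 2 \lambda \abs{w}^2.
\end{equation}
Let $r := d - Cb = w + \Delta b$, so that $\ip{Y - f, g_v} = v^\top r$ for all $v$. Since $b^\top w = 0$, we obtain self-accuracy:
\[\abs{\ip{Y - f, f}} = \abs{b^\top \Delta b} \le \eta \abs{b}^2 \le \varepsilon \norm{f}^2.\]

Since $\ip{Y - f, X_i} = r_i \norm{X_i}$, it remains to show that $\abs{r} \le \varepsilon \norm{f}$. Let $U := \bigcup_i S_i$, so that $\norm{X_U}^2 = \abs{U} \le \abs{d}^2$. Only pairings in $U$ occur in $g_w$, so
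\[\abs{w}^2 = w^\top d = \ip{Y, g_w} = \ip{X_U, g_w} \le \abs{d} \sqrt{2\lambda}\, \abs{w}.\]
The $i$-th coordinate of $Cb$ is $\ip{f, X_i/d_i}$, which is at most $\norm{f}$ in absolute value. Thus $\abs{d} \le \abs{r} + \sqrt{m} \norm{f}$, and
\[\abs{w} \le \sqrt{2\lambda}\, \abs{d} = \frac{\varepsilon \abs{d}}{3 \sqrt{m}} \le \frac{\abs{r}}{3} + \frac{\varepsilon \norm{f}}{3}.\]
Equation~\ref{eq:split} also gives $\abs{\Delta b} \le \eta \sqrt{2/\lambda}\, \norm{f} \le \varepsilon \norm{f}/6$. Adding these bounds yields $\abs{r} \le \abs{r}/3 + \varepsilon \norm{f}/2$, so $\abs{r} \le \frac{3}{4} \varepsilon \norm{f}$.
\end{proof}

\section{Details omitted from Sections~\ref{sec:setup} and~\ref{sec:future}}
\begin{example} \label{ex:cap}
Theorem~\ref{thm:main} would fail if arbitrarily large $\varepsilon$ were used in the stopping test. Take ten sets $S_i$ of size $R$, each made of the same $R - 1$ pairings and one pairing of its own. (Every nonempty set of pairings has a pairing structure.) Then $\sigma = 1/R$. Let $A$ be the adjacency matrix of the graph with two adjacent centers, three leaves on each center, and two isolated vertices. The matrix $I + A$ is invertible, and $\hat{C}_1 = I + A$ with probability at least $R^{-45}$.

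Take $\delta = R^{-46}$ and $\varepsilon = R^{1/4}$, so that $a \to 0$ as $R \to \infty$. For large $R$, on this event the algorithm stops in round $1$. The coefficient of $X_i$ in $f$ is $2$ at centers, $-1$ at leaves, and $1$ at isolated vertices. These sum to zero, so the shared pairings cancel and $\norm{f} = 4$. Thus, with probability greater than $\delta$,
\[\ip{Y - f, X_1} \ge R - 2 > 4R^{3/4} = \varepsilon \norm{f} \norm{X_1}.\]
\end{example}

\begin{remark} \label{rem:hard}
\citet[Theorem~4.9]{chlnx} prove that computing $\ip{X_1, X_2} = \abs{S_1 \cap S_2}$ is $\mathsf{\#P}$-hard by a reduction from \#3SAT, encoding each bit as a pairing of four indices. Their encoding needs only one kind of gadget if we start instead from counting perfect matchings in a bipartite graph, which is $\mathsf{\#P}$-hard \citep{valiant}.

We may assume that no vertex is isolated. Give each edge $e$ four indices of its own, and let the structures $\mathcal{E}_e^0$ and $\mathcal{E}_e^1$ describe two different pairings of them, read as ``$e$ is absent'' and ``$e$ is present.'' For each vertex $v$, form
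\[\bigcup_{e \ni v} \Big(\mathcal{E}_e^1 \otimes \bigotimes_{e' \ni v,\ e' \neq e} \mathcal{E}_{e'}^0\Big),\]
which says that exactly one edge at $v$ is present. Let $\TT_1$ be the product of these structures over the left vertices, and $\TT_2$ the product over the right vertices. Every edge has one endpoint on each side, so these are pairing structures on the same index set, of size at most quadratic in the number of edges. Their common pairings encode exactly the perfect matchings.
\end{remark}

\end{document}
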